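# Cache-Oblivious Weighted Selection in Sorted X+Y Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be sorted arrays of $n$ real numbers, each number with a non-negative weight, and let the weight of a sum $X[i]+Y[j]$ be the product of the weights of its terms. We give a deterministic cache-oblivious algorithm that finds a prescribed weighted quantile of the $n^2$ sums in $O(n\lg\lg n)$ time and $O(1+n/B)$ IOs, provided the cache holds $c\lg n$ blocks of size $B$ for a suitable constant $c$. More generally, the algorithm handles any non-negative weights whose rectangle sums a constant-time black box computes from row and column tags. For such weights, and for deterministic algorithms that treat tags as indivisible, we prove two limits that do not arise in unweighted selection. The scanning bound cannot be attained cache-obliviously with $(\lg n)^{o(1)}$ blocks of cache. It also cannot be attained cache-obliviously, even with a tall cache, if addition is replaced by an arbitrary monotone operator.

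## 1. Introduction

Consider a finite collection of numbers with non-negative weights, and let $F(t)$ be the total weight of the numbers that are at most $t$. Given $k$ with $0<k\le F(\infty)$, the *weighted selection problem* is to find
$$z=\min\{t : F(t)\ge k\}.$$
With unit weights this is ordinary selection. If the numbers are listed explicitly, repeated use of the median algorithm of Blum et al. [2] solves the problem in linear time.

We study the case where the numbers are the entries $X[i]+Y[j]$ of the matrix $A=X+Y$, for sorted arrays $X[0..n-1]$ and $Y[0..n-1]$. In the basic setting, entry $(i,j)$ has weight $w(i,j)=u_iv_j$. This covers the quantiles of a sum of two independent discrete random variables. It also covers ordinary selection when the two arrays are run-length encoded.

We allow more general weights. We assume that the input includes two arrays of constant-size *tags* $\xi_0,\dots,\xi_n$ and $\eta_0,\dots,\eta_n$, and that a function $\varphi$, computable in constant time and space, satisfies
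$$\varphi(\xi_i,\eta_j)=\sum_{i'<i,\ j'<j}w(i',j').\tag{1}$$
Four evaluations of $\varphi$ then give the weight of any rectangle of entries. For product weights the tags are prefix sums, obtained in one scan, and $\varphi$ is multiplication.

For unit weights, Johnson and Mizoguchi [13] gave an $O(n\lg n)$ algorithm. Frederickson and Johnson [10] and Mirzaian and Arjomandi [15] obtained $O(n)$ time for sorted input. Later work treats unsorted $X$ and $Y$ with soft heaps [14], and cache-oblivious selection of many ranks from an explicit array [4]. The linear-time algorithms discard submatrices by counting them, which relies on equal-sized submatrices having equal weight. The approach of Johnson and Mizoguchi does carry over to weights. It evaluates $F$ at $O(\lg n)$ thresholds, with one pass over the input for each.

We measure cost in the model of Aggarwal and Vitter [1]. A cache of $M$ words exchanges blocks of $B$ words with a disk, and each transfer is one *IO*. We write $\mathrm{Scan}(n)=1+n/B$. An algorithm is *cache-oblivious* [11] if it does not use $M$ or $B$, and it is analyzed under optimal block replacement. Arithmetic and comparisons on reals take constant time.

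The work closest to ours is by de Berg and Thite [6]. They solve the unweighted problem cache-obliviously in $O(n)$ time and $O(\mathrm{Scan}(n))$ IOs. Their algorithm needs only a constant number of blocks in the cache, and it works for any monotone operator in place of $+$. We ask whether this IO bound survives the introduction of weights. We know of no published IO bound below the $O(\mathrm{Scan}(n)\lg n)$ given by the multi-pass method.

Our main result (Theorem 9) is a deterministic cache-oblivious algorithm that uses $O(\mathrm{Scan}(n))$ IOs whenever $M\ge cB\lg n$. It runs in $O(n\lg\lg n)$ time, or in $O(n)$ time on a word RAM if $X$ and $Y$ contain word-size integers. It uses the fact that $+$ is real addition.

Both new assumptions reflect real obstacles. Consider deterministic algorithms that treat the tags as indivisible and $\varphi$ as a black box, and that make at most $n\lg^{O(1)}n$ evaluations. Suppose that $n^{\varepsilon}\le B$ and $2B\le M\le n^{1-\varepsilon}$. With real addition, such algorithms need $\Omega(\frac nB\log_{M/B}\lg n)$ IOs (Theorem 11), and a variant of our algorithm matches this bound for $2c\le M/B\le\lg n$. With an arbitrary monotone operator they need $\Omega(\frac nB\cdot\frac{\lg n}{\lg\lg n})$ IOs (Theorem 12). These lower bounds concern general weights of the form (1). We do not prove them for product weights.

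## 2. The Search Algorithm

We first reduce the problem to $O(\lg n)$ *queries* of the form "is $z\le t$?". We assume that $n\ge4$ is a power of 2. This can be arranged by repeating the last value and the last tag of each array.

A *walk* in an array is a sequence of accesses in which consecutive positions differ by at most one. We use two facts from de Berg and Thite.

**Lemma 1** ([6]). *Suppose the cache holds a sufficiently large constant number of blocks. Then standard selection [2] among $m$ items takes $O(m)$ time and $O(\mathrm{Scan}(m))$ IOs, and a walk of length $m$ takes $O(\mathrm{Scan}(m))$ IOs.*

The next lemma is the matrix search of Frederickson and Johnson [9], implemented with the subsampling of Mirzaian and Arjomandi [15].

**Lemma 2.** *The value $z$ can be found with $O(\lg n)$ queries, plus $O(n)$ time and $O(n/B+\lg n)$ IOs.*

*Proof.* For $0\le p\le\lg n$, let $X_p$ and $Y_p$ contain the elements whose index is a multiple of $n/2^p$, and let $A_p=X_p+Y_p$. These arrays are built by scans of geometrically decreasing length. We maintain values $\mathit{lo}<z\le\mathit{hi}$, initially $-\infty$ and $\infty$. After round $p$, at most $2^p$ entries of $A_p$ will lie in the open interval $(\mathit{lo},\mathit{hi})$. This is trivial for $p=0$.

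For round $p\ge1$, divide $A_p$ into $2\times2$ squares. The minimum of each square is an entry of $A_{p-1}$. A square with an entry in $(\mathit{lo},\mathit{hi})$ either has its minimum there or satisfies $\min\le\mathit{lo}<\max$. Each of the fewer than $2^p$ diagonals of squares contains at most one square of the second kind. So at most $4(2^{p-1}+2^p)=6\cdot2^p$ entries of $A_p$ lie in the interval.

For each element of $X_p$, these entries form a window in $Y_p$, and both ends of the window move monotonically. We can therefore list the entries by walks of total length $O(2^p)$. We query the median of the list, update $\mathit{lo}$ or $\mathit{hi}$, and delete the entries that left the open interval. This removes at least half of the list, so three queries complete the round.

After round $\lg n$ we keep halving until the list is empty. Since $z$ is an entry of $A$, we then have $z=\mathit{hi}$. The costs form geometric series, apart from $O(1)$ IOs for each round and each query. ∎

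## 3. IO-Efficient Weighted Selection

It remains to answer $O(\lg n)$ queries at a total cost of a few scans. Frederickson [8] used the general strategy of making later tests of a search cheaper than earlier ones. We achieve this by evaluating $F$ at limited precision. If precision $g$ does not suffice to compare $z$ with $t$, then $z$ is within $O(g)$ of $t$. In that case the work done at precision $g$ is useful for every later query.

We start by building a hierarchy of approximations of each array. It is the one-dimensional fair split tree of Callahan and Kosaraju [5]. A node is a subarray, and the root is the whole array. The *range* of a node is the closed interval from its smallest to its largest value, and its *span* is the length of this range. A node of span zero is a leaf. Any other node is split into the elements that are at most the midpoint of its range, and the rest. The position of the split is called a *cut*, and the *priority* of the cut is the span of the node. A child has at most half the span of its parent.

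**Lemma 3.** *The cuts of $X$ and $Y$, with their priorities, can be listed in order of position in $O(n)$ time and $O(\mathrm{Scan}(n))$ IOs.*

*Proof.* We locate the cut of a node by exponential search from both ends simultaneously, followed by binary search. We write its priority at that position of an auxiliary array. Then we recurse on the smaller child and iterate on the larger one. A final scan lists the cuts.

If the smaller child has $a$ elements, the search takes $O(1+\lg a)$ time and stays within $2a$ positions of the two ends. For any $\alpha$, at most $n/\alpha$ nodes have two children of size at least $\alpha$. Hence the total time is $O(\sum_j(j+1)n/2^j)=O(n)$.

A node with $a>B$ costs $O(1+\lg(a/B))$ IOs. By the same count, there are $O(n/B)$ such nodes and they cost $O(n/B)$ IOs in total. For the other nodes, keep in the cache all positions within $2B$ of the ends of the current node, and the top $O(B)$ words of the stack. A node with $a\le B$, together with the whole subtree of its smaller child, is handled within this space, after which one end moves by $a$ positions. A maximal run of such steps costs $O(1)$ IOs plus $O(1/B)$ per position moved. Each run starts at the root or at a child of a node with $a>B$, and the total movement is at most $n$. ∎

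Let $r$ be the smallest power of 4 that is at least $\lg n$, and let $h=\lceil2n/r\rceil$. Order the cuts of both arrays together by decreasing priority, breaking ties by array and position. We divide this order into consecutive *classes* $1,\dots,r$ of at most $h$ cuts each. Each class is stored contiguously, with its $X$-cuts in order of position followed by its $Y$-cuts in order of position. A cut is stored with its position, its tag, and the two adjacent values.

**Lemma 4.** *If $M\ge cBr$ for a sufficiently large constant $c$, the classes can be built in $O(n\lg r)$ time and $O(n/B+r)$ IOs.*

*Proof.* We use the sampling method of [1] to split a list of $m$ distinct keys by rank into $q$ groups of size at most $\lceil m/q\rceil$, keeping the list order within each group.

Sort a copy of each chunk of $q^2$ consecutive keys, and sample every $q$th key of each sorted chunk. There are at most $m/q$ samples. With at most $q$ selections, find every $\lceil m/q^2\rceil$th sample in sorted order. Distribute the keys into the buckets defined by these samples, after a pass that counts the bucket sizes. A chunk with $j$ samples in a bucket contributes fewer than $(j+1)q$ keys to it, so each bucket has at most $2q\lceil m/q^2\rceil$ keys. Each exact group boundary is now found by a selection within one bucket. Finally, distribute the original list using the exact boundaries.

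With $O(q^2+qB)$ words of cache, this takes $O((m+q^2)\lg q)$ time and $O(q+(m+q^2)/B)$ IOs. We apply it with $q=\sqrt r$ to the list of all cuts, and then to each resulting group. ∎

For $0\le s\le r$, the cuts in classes $1,\dots,s$ divide $X$ and $Y$ into *level-$s$ clusters*. Priorities strictly decrease down the tree, so every cluster is a node. A *level-$s$ cell* is the submatrix defined by a level-$s$ cluster of $X$ and one of $Y$. Its range is the closed interval from its smallest to its largest entry. A cell is *below*, *meets*, or is *above* a non-empty interval according to the position of its range.

Let $g_s$ be twice the largest priority in classes $s+1,\dots,r$, or zero if these classes are empty. One scan computes all the $g_s$, and $g_r=0$. The following packing lemma is where we need real addition.

**Lemma 5.** *The range of a level-$s$ cell has length at most $g_s$. If $I$ is an interval of length at most $4g_s$, then each level-$s$ cluster belongs to at most 20 level-$s$ cells that meet $I$.*

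*Proof.* The cut of a level-$s$ cluster, if it has one, lies in a later class. So the cluster has span at most $g_s/2$, which gives the first claim.

Associate each cut with the midpoint that defined it. For two distinct internal nodes of one tree, the midpoint of one lies outside the interior of the range of the other. Cuts in classes $1,\dots,s$ have priority at least $g_s/2$, so within one array their midpoints are at least $g_s/4$ apart.

Fix a cluster with range $U$. It forms a cell meeting $I$ with exactly those clusters of the other array whose ranges meet the interval $I-U$. This interval has length at most $18\cdot g_s/4$. If $g_s>0$, it contains at most 19 of the midpoints, and so meets at most 20 clusters. If $g_s=0$, it is a point and meets at most one. ∎

Between queries we maintain a *state* $(s,I,\mathcal C,\kappa)$ with the following properties.

(i) $I$ is an interval of length at most $4g_s$ that contains $z$. Each end may be open or closed.

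(ii) $\mathcal C$ is the list of all level-$s$ cells that meet $I$, ordered by $X$-cluster and then by $Y$-cluster. We call these cells *active*.

(iii) $\kappa$ is the total weight of the level-$s$ cells below $I$.

Each cell is stored with the boundary positions, extreme values and boundary tags of its two clusters. Its range and weight can thus be computed without further IOs. Initially $s=0$, the only active cell is $A$, the interval $I$ is its range, and $\kappa=0$.

**Lemma 6.** *Let $s'>s$, and let $J\subseteq I$ be a non-empty interval of length at most $4g_{s'}$. Suppose the $m$ cuts in classes $s+1,\dots,s'$ are given in order of position. In $O(|\mathcal C|+m)$ time and $O(\mathrm{Scan}(|\mathcal C|+m))$ IOs we can compute the ordered list $\mathcal C'$ of level-$s'$ cells that meet $J$, and the total weight $\kappa'$ of those below $J$.*

*Proof.* Inactive cells lie below or above $I$, so together they contribute $\kappa$ to $\kappa'$ and nothing to $\mathcal C'$. The active cells with a given $X$-cluster $U$ form a rectangle $U\times V$, where $V$ is a union of consecutive $Y$-clusters. We handle these rectangles in order.

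First we write the level-$s'$ clusters inside $U$ and $V$ into two scratch arrays, using the stored cells and the given cuts. The pointer into the $X$-cuts only moves forward. The pointer into the $Y$-cuts moves back to the start of $V$ and then forward across $V$. The start of $V$ is non-increasing from one rectangle to the next, and by Lemma 5 each $Y$-cut lies in $V$ for at most 20 rectangles. So this pointer makes a walk of length $O(m)$.

Next we visit the new clusters inside $U$ in increasing order. For each one, the cells below $J$ correspond to a prefix of $V$, and the at most 20 cells meeting $J$ follow this prefix directly. We add the weight of the prefix to $\kappa'$ using (1), and append the cells meeting $J$ to $\mathcal C'$. The prefix can only shrink, so the time is linear in the lengths of the scratch arrays.

These lengths sum to $O(|\mathcal C|+m)$ over all rectangles. If the scratch arrays are rewound and reused, the whole computation consists of a constant number of walks of that length. Lemma 1 gives the IO bound. ∎

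The query algorithm is shown in Figure 1. An attempt either moves to a finer level or shows that $z$ is far from the value tried. When there are many active cells, we try their median instead of the query value, and we try to advance by many levels at once. Either outcome then pays for scanning $\mathcal C$.

---

**Attempt**$(t,s')$, for $t\in I$ and $s'>s$:

1. Let $g:=g_{s'}$, let $J:=I\cap[t-2g,\,t+2g]$, and let $J_0:=I\cap[t-g,\,t+g]$.
2. Merge classes $s+1,\dots,s'$ by position. Compute $\mathcal C'$ and $\kappa'$ by Lemma 6.
3. From $\mathcal C'$ and $\kappa'$, compute the weight $\alpha$ of the level-$s'$ cells below $J_0$, and the weight $\beta$ of those that are below $J_0$ or meet it.
4. **if** $\alpha<k\le\beta$ **then** set the state to $(s',J,\mathcal C',\kappa')$ and **return** *success*.
5. **if** $k\le\alpha$ **then** $I:=I\cap(-\infty,\,t-g)$ **else** $I:=I\cap(t+g,\,\infty)$.
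6. Remove from $\mathcal C$ the cells that no longer meet $I$, add the weights of those below $I$ to $\kappa$, and **return** *failure*.

**Query**$(t)$:

1. **while** $t\in I$ and $g_s>0$ **do**
   - (a) Let $d:=\lfloor|\mathcal C|/(80h)\rfloor$.
   - (b) **if** $d=0$ **then** call Attempt$(t,s+1)$.
   - (c) **else** take, for each active cell, the midpoint of the intersection of its range with $I$. Let $t^*$ be a median of these points, and call Attempt$(t^*,\min\{s+d,r\})$.
2. Now $t\notin I$ or $I=\{z\}$. Decide whether $z\le t$ by comparing $t$ with $I$.

---

*Figure 1. Answering a query.*

**Lemma 7.** *Attempt preserves properties (i)–(iii).*

*Proof.* We only need to show that the new interval contains $z$. Note that $t\in J_0\subseteq J\subseteq I$.

If $k\le\alpha$, the entries below $J_0$ weigh at least $k$, so $z$ is below $J_0$. Since $z\in I$, this means $z<t-g$. If $k>\beta$, the entries not above $J_0$ weigh less than $k$. Then $z$ is above $J_0$, which means $z>t+g$.

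Now suppose $\alpha<k\le\beta$. By Lemma 5, every entry smaller than $t-2g$ lies in a cell below $J_0$. These entries weigh at most $\alpha<k$, so $z\ge t-2g$. Every cell counted in $\beta$ has maximum at most $t+2g$, so $F(t+2g)\ge\beta\ge k$. Hence $z\in J$. ∎

Define the *size* of an attempt to be $\mu=|\mathcal C|+h$, measured when it starts. The attempt merges at most $\max\{1,d\}\le\mu/h$ classes, which contain at most $\mu$ cuts.

**Lemma 8.** *Over any sequence of $O(\lg n)$ queries, the sizes of all attempts sum to $O(n)$.*

*Proof.* At most one successful attempt reaches level $r$, and its size is at most $20n+h$ by Lemma 5. Every other successful attempt raises the level by $\max\{1,d\}$ and has size at most $80h(d+1)+h$. So the successful attempts have total size $O(n+hr)=O(n)$.

A failure in step (b) removes $t$ from $I$ and ends the query. Its size is at most $81h$. These failures have total size $O(h\lg n)=O(n)$.

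Consider a failure in step (c). It uses at most $dh\le|\mathcal C|/80$ cuts, and by Lemma 5 these divide at most $|\mathcal C|/4$ active cells. The undivided cells are level-$s'$ cells, so their ranges have length at most $g$. Suppose the attempt finds $z<t^*-g$; the other case is symmetric. At least half of the active cells have a point at least $t^*$ in their range. Each undivided cell among them has minimum at least $t^*-g$ and is removed. Thus $|\mathcal C|$ drops by at least $|\mathcal C|/4\ge\mu/8$.

The list $\mathcal C$ grows only in successful attempts, and then by $O(\mu)$, by Lemma 6. Its total growth is therefore $O(n)$. This bounds its total decrease, and hence the total size of the failures in step (c). ∎

**Theorem 9.** *There is a constant $c$ such that the following holds for sorted arrays $X$ and $Y$ of $n$ reals and non-negative weights of the form (1).*

*(a) Weighted selection in $X+Y$ can be done by a deterministic cache-oblivious algorithm in $O(n\lg\lg n)$ time and $O(n)$ space, using $O(\mathrm{Scan}(n))$ IOs whenever $M\ge cB\lg n$.*

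*(b) For $2\le f\le\lg n$, a variant that depends on $f$, but not on $M$ or $B$, has the same time bound. It uses $O(\mathrm{Scan}(n)\log_f\lg n)$ IOs whenever $M\ge cBf$ and $n\ge B\lg n$.*

*(c) On a word RAM, if $X$ and $Y$ contain word-size integers and operations on weights take constant time, the time in (a) can be reduced to $O(n)$.*

*Proof.* (a) Build the classes by Lemmas 3 and 4. Then run the search of Lemma 2, answering its queries as in Figure 1. Lemma 7 gives correctness.

We merge classes with a binary heap. The heap and one block of each class fit in the cache. By Lemmas 1 and 6, an attempt of size $\mu$, including the choice of $t^*$, takes $O(\mu\lg r)$ time and $O(\mu/B+\mu/h)$ IOs. By Lemma 8, the whole algorithm takes $O(n\lg\lg n)$ time and $O(n/B+\lg n)$ IOs. If $n\ge B\lg n$, this is $O(\mathrm{Scan}(n))$. Otherwise the input and the $O(n)$ contiguous words of workspace fit in the cache, and the bound holds as well.

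(b) Round $f$ up to a power of 4. In Lemma 4, use $O(\log_f r)$ rounds with $q=\sqrt f$, taking a smaller power of 2 in the last round if needed. In Attempt, merge in $O(\log_f r)$ rounds of $f$-way merges. Now $O(f)$ blocks of cache suffice, the time bound is unchanged, and the IO bound $O(n/B+\lg n)$ is multiplied by $O(\log_f r)$.

(c) The factor $\lg r$ comes only from sorting chunks, searching among bucket or group boundaries, and operating the heap. Each task involves an ordered set of $O(\lg n)$ integer keys of $O(1)$ words. Pătraşcu and Thorup [16] support updates, rank and select on $m$ keys of $\omega$ bits in $O(m)$ words and $O(1+\lg m/\lg\omega)$ time, which is constant here. There are $O(n/h)=O(\lg n)$ attempts, and each adds at most one fractional bit to the endpoints of $I$. So all thresholds fit in $O(1)$ words. ∎

## 4. Lower Bounds

We work in the following *tag model*, which includes the algorithm of Section 3. Tags are indivisible objects that may be moved and copied. A block holds $B$ tags and the cache holds $M$. Initially the cache is empty and each tag array is stored in order on disk. The function $\varphi$ is unknown, and it can be evaluated only on two tags that are in the cache. The values of all entries of $A$ are given for free, as are all computation and all storage of data other than tags.

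Fix constants $\varepsilon>0$ and $\gamma\ge0$. Throughout this section, $n$ and $B$ are powers of 2, $n$ is sufficiently large, and
$$n^\varepsilon\le B,\qquad 2B\le M\le n^{1-\varepsilon}.\tag{2}$$
We call a deterministic weighted selection algorithm *frugal* if it never evaluates $\varphi$ on more than $n\lg^\gamma n$ distinct pairs.

Both lower bounds use the same adversary. Let $x$ be the smallest power of 2 that is at least $\lg^{\gamma+4}n$. Let $D$ be the largest power of 2 with $(2x)^D\le n^{\varepsilon/2}$, so that $D=\Theta(\lg n/\lg\lg n)$. Put $\lambda_d=(2x)^{D-d}$ and $N=\lambda_0$.

We define a tree of intervals with root $[0,N)$ and nodes at depths $0,\dots,D-1$. The children of a node $[l,l+\lambda_d)$ at depth $d<D-1$ are
$$[\,l+2i\lambda_{d+1},\ l+(2i+1)\lambda_{d+1}\,),\qquad 0\le i<x.$$
A *site* of the node $[l,l+\lambda_d)$ is a pair $(i,j)$ such that the entries $(i-1,j-1)$, $(i,j-1)$, $(i-1,j)$ and $(i,j)$ have the values
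$$l,\qquad l+\lambda_d,\qquad l+\lambda_d,\qquad l+2\lambda_d,$$
respectively. Different nodes have different sites. To *evaluate* the site means to evaluate $\varphi(\xi_i,\eta_j)$. By (1), lowering this one value of $\varphi$ by $\delta$ changes the weights of the four entries by $-\delta,+\delta,+\delta,-\delta$, and changes no other weight. In particular, it lowers $F$ by $\delta$ on $[l,l+\lambda_d)$.

Suppose that $A$ is an integer matrix in which $\sigma\ge n/(16D)$ sites have been designated for each node. Call a node *fresh* if at least half of its designated sites have not yet been evaluated.

**Lemma 10.** *Against any frugal algorithm, an adversary can force $D$ consecutive phases, associated with a path $v_0,\dots,v_{D-1}$ from the root. In phase $d$, at least $\sigma/2$ designated sites of $v_d$ are evaluated. At the end of phase $d<D-1$, at least $x/2$ children of $v_d$ are fresh, and the adversary may choose any of them as $v_{d+1}$.*

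*Proof.* Let $H=4n^2$. Initially an entry of value $t$ has weight $H^e$, where $e\le D$ is the largest exponent such that $(2x)^e$ divides $t$. Set $k=F(0)$. In phase $d$, with $v_d=[l,l+\lambda_d)$, we maintain the invariant $F(l)=k$.

The adversary answers according to the current weights until the algorithm asks for the last unevaluated designated site of $v_d$. This evaluation ends the phase. If $d<D-1$, the adversary first chooses a fresh child, with left endpoint $l'$. It then lowers $\varphi$ at the requested site by $\delta=F(l')-F(l)$, and answers. Now $F(l')=k$, and all earlier answers remain valid.

We check that the weights stay positive. Entries with values strictly between $l$ and $l+\lambda_d$ are not multiples of $\lambda_d$, so their weights have not been changed. Hence $0\le\delta\le n^2H^{D-d-1}$. The change in phase $d$ affects only entries with exponent $e\ge D-d$. So the total change to an entry of initial weight $H^e$ is at most $2n^2H^{e-1}=H^e/2$, and every weight remains at least $1/2$.

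The algorithm cannot stop while a designated site of $v_d$ is unevaluated. For the current weights we have $z\le l$. Lowering $\varphi$ at that site by $1/2$ gives a valid input, consistent with all answers, for which $z>l$.

Finally, the execution so far is always an execution on a valid input, so the evaluation bound applies. At most $2n\lg^\gamma n/\sigma\le32D\lg^\gamma n\le x/2$ children are therefore not fresh. ∎

To construct matrices with many sites, let $b=4N$. For $0\le p<n/b$, *tile* $p$ is the $b\times b$ submatrix with entries $(pb+i,\ n-(p+1)b+j)$, where $0\le i,j<b$. We say that the tags $\xi_{pb},\dots,\xi_{pb+b-1}$ belong to tile $p$.

A tile *serves* the node $[l,l+\lambda_d)$ if, for some integer $0\le a<N$, its antidiagonals $i+j=b+a$, $b+a+1$ and $b+a+2$ have the constant values $l$, $l+\lambda_d$ and $l+2\lambda_d$. The tile then contains $b-a-3\ge b/2$ sites of the node, all with different $\xi$-tags.

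Our first bound uses the entropy argument for transposition, due to Floyd [7] and to Aggarwal and Vitter [1].

**Theorem 11.** *In the tag model, under (2), every frugal algorithm for weighted selection in sorted $X+Y$ needs $\Omega(\frac nB\log_{M/B}\lg n)$ IOs in the worst case.*

*Proof.* Give tile $p$ and its tags the *type* $d=p\bmod D$, and set
$$X[pb+i]=pbN+i\lambda_d,\qquad Y[n-(p+1)b+j]=-pbN+(j-b)\lambda_d.$$
Both arrays are sorted. A tile of type $d$ has entries $(i+j-b)\lambda_d$, so it serves every node at depth $d$. We apply Lemma 10 with $\sigma=n/(2D)$. In phase $d$ the algorithm uses at least $n/(4D)$ different $\xi$-tags of type $d$. Mark exactly that many for each $d$, which gives $n/4$ marked tags.

For each marked tag, fix one use in its phase and trace the copy used back to the input. Until that use, this assigns the tag one *location* at every moment, either the cache or a disk block. After the use, we regard the tag as staying in the cache until $B$ used tags have accumulated or the phase ends. We then move the used tags together to a new imaginary location. There are at most $n/B+D$ imaginary moves, and no location ever holds more than $2M$ marked tags.

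For a set $P$ with $m_d$ tags of type $d$, let $E(P)=\sum_d m_d\lg(|P|/m_d)$. For disjoint sets $P$ and $P'$, the standard entropy inequalities give
$$0\le E(P\cup P')-E(P)-E(P')\le|P|\lg\frac{\mathrm e\,(|P|+|P'|)}{|P|}.$$
Let $\Phi$ be the sum of $E$ over the sets of marked tags in all locations. An IO or an imaginary move transfers at most $B$ marked tags between two locations, so it lowers $\Phi$ by at most $B\lg(2\mathrm eM/B)$.

At the end, every location holds tags of a single type, so $\Phi=0$. At the start, each of the $n/B$ blocks holding $\xi_0,\dots,\xi_{n-1}$ has $B/D$ tags of each type, because $bD$ divides $B$. Its set $P$ of marked tags thus satisfies $E(P)\ge|P|\lg(|P|D/B)$. The average of $|P|$ is $B/4$, so convexity gives $\Phi\ge(n/4)\lg(D/4)$. The number $Q$ of IOs therefore satisfies
$$Q+\frac nB+D\ \ge\ \frac{n\lg(D/4)}{4B\lg(2\mathrm eM/B)}.$$
All marked tags must be read, so $Q\ge n/(4B)$. Since also $D\le n/B$, the left side is at most $9Q$. The theorem follows from $\lg D=\Theta(\lg\lg n)$. ∎

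In this construction, the tags needed in each phase are known in advance, so a large cache can regroup them cheaply. With a general monotone operator, we can make the needed tags depend on the adversary's path. We then show that no layout suits most paths, in the spirit of indexability lower bounds [12]. Note that every matrix with sorted rows and columns arises from $X=Y=(0,\dots,n-1)$ under some monotone operator.

**Theorem 12.** *In the tag model, under (2), every frugal algorithm that solves weighted selection for arbitrary monotone operators needs $\Omega(\frac nB\cdot\frac{\lg n}{\lg\lg n})$ IOs in the worst case.*

*Proof.* Let each node *pick* each tile independently with probability $\rho=1/(2D)$. Let $R_v$ be the set of tiles picked by $v$ and by no proper ancestor of $v$. For a set $P$ of at most $B$ tags, let $P_v$ consist of its tags that belong to tiles picked by $v$, and define the *excess*
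$$\mathrm{ex}_v(P)=\max\{0,\ |P_v|-B/D\}.$$
We claim that the following two properties hold together with positive probability.

(A) Every node $v$ has $|R_v|\ge n/(8Db)$.

(B) For every non-leaf node and every $P$, the sum of $\mathrm{ex}_v(P)$ over its children $v$ is at most $bx+3B\ln n$.

The tiles belong to $R_v$ independently, each with probability at least $\rho(1-\rho D)=1/(4D)$. There are at most $n$ nodes, and $n/(Db)=n^{\Omega(1)}$. By a Chernoff bound, (A) fails with probability $o(1)$.

The sum in (B) is a convex, non-decreasing function of the numbers of tags that $P$ takes from each tile. It is therefore maximized when $P$ consists of the tags of $y=B/b$ whole tiles. For a fixed such $P$, we have $\mathrm{ex}_v(P)/b=\max\{0,Z_v-2\rho y\}$, where the $Z_v$ are independent binomial variables with parameters $y$ and $\rho$. Hence
$$\mathbb E\big[\exp(\mathrm{ex}_v(P)/b)\big]\le1+\exp\big((\mathrm e-3)\rho y\big)\le2.$$
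By Markov's inequality, the sum exceeds $b(x+3y\ln n)$ with probability at most $2^x\mathrm e^{-x}n^{-3y}$. A union bound over at most $n^y$ sets and $n$ nodes shows that (B) fails with probability at most $1/n$. This proves the claim. Fix picks that satisfy (A) and (B).

We now fill in the matrix. For a given tile, the nodes $v$ whose set $R_v$ contains it form an antichain of at most $x^{D-1}\le N/3$ nodes. Their doubled intervals $[l,l+2\lambda_d)$ are disjoint. Take these nodes from left to right, and write $l$, $l+\lambda_d$, $l+2\lambda_d$ for each of them on consecutive antidiagonals, starting with $i+j=b$. Write $0$ on the earlier antidiagonals and $2N$ on the later ones. Outside the tiles, write $0$ on the side containing entry $(0,0)$ and $2N$ on the other side. The matrix is sorted, and each tile in $R_v$ serves $v$. By (A), Lemma 10 applies with $\sigma=n/(16D)$.

We may assume that the algorithm makes at most $Dn/B$ IOs, since otherwise we are done. Then at most $2Dn/B$ disk blocks contain tags of tiles at any time. At the end of a phase, average (B) over the at least $x/2$ fresh children. For some fresh child $v$, the total excess of all current disk blocks is at most
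$$\frac2x\cdot\frac{2Dn}{B}\,(bx+3B\ln n)=4Dn\Big(\frac bB+\frac{3\ln n}{x}\Big)=o(n/D).$$
The adversary chooses this child.

In the next phase, the algorithm uses at least $n/(32D)$ different tags of tiles picked by $v$. At most $M=o(n/D)$ of them start in the cache. The others must come from block contents that were on disk at the start of the phase. Reading $Q'$ of those blocks yields at most $Q'B/D+o(n/D)$ such tags. So the phase takes at least $(\frac1{32}-o(1))\,n/B$ IOs. Summing over phases $1,\dots,D-1$ proves the theorem. ∎

For cache-oblivious algorithms we can drop the bound on evaluations. Following Brodal and Fagerberg [3], we compare two block sizes.

**Corollary 13.** *In the tag model, no deterministic cache-oblivious algorithm for weighted selection uses $O(\mathrm{Scan}(n))$ IOs in either of the following settings:*

*(a) with real addition, for all $B\le\sqrt n$ and $M\ge Bf(n)$, where $2\le f(n)=(\lg n)^{o(1)}$;*

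*(b) with arbitrary monotone operators, for all $B$ and all $M\ge B^2\lg^a n$, where $a>0$ is any constant.*

*Proof.* Suppose such an algorithm exists. Take $B=1$ and the smallest permitted $M$, which is $\lg^{O(1)}n$. Each of the $O(n)$ IOs brings in one tag, and so creates at most $M$ new pairs of tags in the cache. The evaluations made do not depend on $M$ or $B$, so the algorithm is frugal for some $\gamma$.

Now take $B=\Theta(n^{1/3})$ and the smallest permitted $M$. Then (2) holds with $\varepsilon=1/4$. Theorem 11 in case (a), and Theorem 12 in case (b), give a lower bound of $\omega(n/B)$ IOs, a contradiction. ∎

## 5. Conclusion

We showed that weighted selection in a sorted $X+Y$ matrix can be done cache-obliviously at the cost of a constant number of scans, if the cache holds $c\lg n$ blocks. When $n\ge B\lg n$, Theorem 9(b) reduces this requirement to $O(\lg^\varepsilon n)$ blocks for any fixed $\varepsilon>0$. For deterministic algorithms in the tag model, $(\lg n)^{o(1)}$ blocks are not enough, and addition cannot be replaced by an arbitrary monotone operator.

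Two questions remain open. The first is whether the scanning bound can be combined with $O(n)$ time for real inputs. Our factor $\lg\lg n$ comes only from forming and merging the classes. The second concerns product weights. Our adversary changes a single value of $\varphi$ at a time, which product weights do not permit. It is therefore possible that they admit a cache-oblivious scanning bound with a constant number of blocks, or with any monotone operator.
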